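# THE MATRIX OR THE ROUND TRIPS: THE OPTIMAL SHOT–BATCH TRADE-OFF FOR QUANTUM KERNEL SVMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantum kernel SVM is trained from one-bit measurements, or shots, which are requested from the device in batches. Recent work shows that at fixed regularization and accuracy, one batch of $O(N)$ shots suffices for $N$ examples, so the Gram matrix need not be estimated. We determine when the matrix can be avoided for the hard-margin SVM. Let $V$ bound the total weight of the support vectors, let $\epsilon$ be the decision error, and put $T=(V/\epsilon)^2$. For large $N$, and up to one factor of $\log N$, the optimal number of shots with $k$ batches is $N^2T^2/k^6$ if $k\le c_0T^{1/3}$ and $NT^2$ if $k\ge C_0T^{1/3}$, where $c_0,C_0$ are absolute constants. Below this threshold it is optimal to estimate every kernel entry, to precision about $k^3/T$. Above it the cost is nearly linear in $N$, and further adaptivity saves at most a logarithm. The same threshold holds for the soft-margin SVM with any fixed penalty $C$. The lower bounds apply to randomized algorithms, pure-state fidelity kernels, and a single decision value.

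## 1 INTRODUCTION

Quantum kernel machines compare two inputs through the fidelity $K(x,x')=|\langle\psi(x)|\psi(x')\rangle|^2$ of their encoded states (Havlíček et al., 2019). One run of the overlap circuit, a *shot*, yields a bit with that mean. A user submits a list of circuits, waits for the outcomes, and then decides what to submit next. Training therefore has two costs: the number of shots and the number of these round trips, which we call *batches*.

Earlier work concentrates on shots. Gentinetta et al. (2024) analyze training on an estimated Gram matrix, and Xu et al. (2026) and Miroszewski (2026) use early outcomes to reallocate shots among its entries. Anonymous (2026) dispense with the matrix. Their Raw-Shot Coordinate Ascent (RSCA) uses each bit as an unbiased dual gradient, and all of its pairs can be measured in one batch. Its cost is $O(N\lambda^{-4}\epsilon^{-4})$, which is linear in $N$ at fixed regularization $\lambda\le1$. In the usual parametrization, however, $\lambda=1/(CN)$, and the bound becomes $N^5$. For the hard-margin SVM it gives nothing. We ask whether the Gram matrix can be avoided in these regimes, and with how many batches.

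It can be avoided once the number of batches reaches order $T^{1/3}$, and not before. At fixed $\lambda$ no example carries more than $O(1/N)$ weight, so random pairs represent the solution well. At fixed $C$ a few support vectors may carry all the weight, and each may become recognizable only after the previous one has been found.

Our methods build on acceleration with a ball oracle (Carmon et al., 2020; 2021), where the same exponent governs the number of passes over the data. A batch is far more powerful than a pass, since it may cover a constant fraction of the matrix exactly, or all of it coarsely. Both our lower bound and our first algorithm address that extra power. Appendix A gives a fuller comparison.

We prove three results.

- **A coarse matrix is enough.** If every entry is known to precision $\rho$, then $k$ inexpensive batches reduce the normalized duality gap from $O(\rho)$ to $O(\rho/k^3)$. Thus $k$ batches save a factor $k^6$ in shots (Theorem 1).
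- **No matrix above the threshold.** For every regularization, $O(T^{1/3})$ batches and $O(NT^2\log N)$ shots suffice for large $N$. The number of batches has no logarithmic factor (Theorem 2).
- **Matching lower bounds.** Both shot counts are optimal up to $\log N$, and the threshold is optimal up to a constant. Below it, even a noiseless oracle must be asked for $\Omega(N^2)$ entries (Theorem 3).

## 2 Setting and oracle model

Let $y_i\in\{\pm1\}$, let $K_{ij}=\langle\phi_i,\phi_j\rangle\in[0,1]$, and put $M_{ij}=y_iy_jK_{ij}$. The SVM without intercept and its dual are

$$\min_w\ \tfrac12\|w\|^2+C\sum_{i=1}^N(1-y_i\langle w,\phi_i\rangle)_+,\qquad \max_{0\le a_i\le C}\ \mathbf 1^\top a-\tfrac12a^\top Ma. \tag{1}$$

This is the objective of Anonymous (2026) with $C=1/(\lambda N)$. The hard-margin SVM is $C=\infty$. The solution is $w^\star=\sum_ia_i^\star y_i\phi_i$, with decision function $f^\star=\langle w^\star,\phi(\cdot)\rangle$.

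**Weight bound.** The algorithm is given $V\ge1$ such that some dual solution has $\sum_ia^\star_i\le V$. The choice $V=1/\lambda$ is always valid. Duality gives $\sum_ia_i^\star\le2\,\mathrm{OPT}$, so if the data are separable with margin $\gamma$, then $V=\gamma^{-2}$ is valid for every $C$. We write

$$T=(V/\epsilon)^2 .$$

Once the coefficients are known, $O(T)$ shots suffice for one prediction (Gil-Fuster et al., 2026).

**Batched shot oracle.** A shot on $(i,j)$ returns an independent bit $Z_{ij}\sim\mathrm{Bernoulli}(K_{ij})$. A batch is a list of shots, with repetitions allowed, chosen from the outcomes of earlier batches. An algorithm outputs the coefficients of a kernel expansion $f$. Let $Q_k$ be the least shot budget with which a randomized algorithm using at most $k$ batches achieves $\max_i|f(x_i)-f^\star(x_i)|\le\epsilon$ with probability $2/3$ on every instance. Classical computation is exact and is not charged.

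**Measuring margins.** Write $|q|$ for the $\ell_1$ norm of a coefficient vector and $\|q\|=(q^\top Mq)^{1/2}$. Then $\|Mq\|_\infty\le\|q\|\le|q|$. Let $\mathcal S=\{q\ge0:|q|\le1\}$. For nonzero $q\in\mathcal S$ and $J\sim q/|q|$, the estimator of Anonymous (2026) satisfies

$$|q|\,y_iy_JZ_{iJ}\in[-1,1],\qquad \mathbb E\big[|q|\,y_iy_JZ_{iJ}\big]=(Mq)_i. \tag{2}$$

One batch of $O(Nr^{-2}\log N)$ shots thus gives all $N$ coordinates of $Mq$ within $r$.

## 3 Batches as optimization primitives

### 3.1 The common step

Divide all coefficients by $V$. Put $b=1/V$, $c=\min\{1,C/V\}$ and $\mathcal P=\{p\in\mathcal S:p_i\le c\}$. For a temperature $\tau\ge0$ define

$$R(p)=\sum_ip_i\Big(b+\tau\log\frac e{p_i}\Big),\qquad h(m)=\max_{p\in\mathcal P}\{R(p)-p\cdot m\},\qquad B(p,m)=h(m)-R(p)+p\cdot m .$$

So $B(p,m)\ge0$ measures how poorly $p\in\mathcal P$ responds to the margins $m$. For $\tau>0$ and weights $\omega\ge0$, define the response

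$$\mathsf p^\omega_i(m)=\omega_i\min\{c,\ e^{(b-m_i-t)/\tau}\}, \tag{3}$$

where $t\ge0$ is the least value for which the coordinates sum to at most one. The unweighted response $\mathsf p=\mathsf p^{\mathbf 1}$ attains $h$.

Both algorithms keep a primal vector $u$ and a dual vector $v$, and finally output $Vu$. For $v\in\mathcal P$, the duality gap is

$$\Gamma_\tau(u,v)=\tfrac12\|u-v\|^2+B(v,Mu).$$

A step chooses a direction $p$ and a length $\theta\in[0,1]$. With $z_\theta=(1-\theta)u+\theta v$, it sets

$$v^+=(1-\theta)v+\theta p,\qquad u^+=(1-\theta)u+\theta v^+=z_\theta+\theta^2(p-v). \tag{4}$$

For $p,v\in\mathcal P$, the new gap satisfies

$$\Gamma^+\le(1-\theta)\Big[\Gamma-B(p,Mu)-\tfrac12\|v^+-v\|^2\Big]+B(p,Mu^+). \tag{5}$$

The last term is small if $p$ responds well to the margins that the step itself produces. The algorithms predict those margins in different ways, and each uses one of the two negative terms.

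Steps are grouped into phases $\Delta=\Delta_0,\Delta_0/2,\dots$, which continue while $\Delta>1/(2T)$. A phase uses $\tau=\Delta/(8\log(eN))$ and makes $\lceil2/\bar\theta\rceil$ steps of length at most $\bar\theta$. Below, $\zeta\le1/128$ is a small absolute constant.

### 3.2 Coarse-matrix training

Fix $\rho\in[1/(4T),1]$. The first batch estimates every entry of $M$ within $\rho/2$. A *model* is any PSD matrix within $\rho/2$ of these estimates. Choose a model $\widehat M$, and start with $u=v$ maximizing $b|p|-\frac12p^\top\widehat Mp$ over $\mathcal P$. Use

$$\Delta_0=2\rho,\qquad\bar\theta=\zeta(\Delta/\rho)^{1/3},\qquad\eta=\bar\theta\Delta/64 .$$

Each step takes two batches.

1. Measure $m$ with $\|m-Mu\|_\infty\le\eta$. Put $\pi=u+v+e(eN)^{8\zeta}\,\mathsf p(m)$.
2. Measure the columns of landmarks drawn in proportion to $\pi$. By Lemma 6, this yields a model $\widehat M$ whose error $E=\widehat M-M$ satisfies
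$$|E_{ij}|\le\rho,\qquad \textstyle\sum_j\pi_j|E_{ij}|\le\eta\quad\text{for all }i. \tag{6}$$
3. For each $\theta$, let $p_\theta$ solve $p=\mathsf p(2\widehat Mu^+-m)$, where $u^+$ depends on $p$ through Eq. 4. Take $\theta=\bar\theta$ if $B(p_{\bar\theta},m)\le8\bar\theta\Delta$. Otherwise take a smaller $\theta$ with $B(p_\theta,m)=8\bar\theta\Delta$.

The bound on $B$ allows only $O(\bar\theta)$ of the mass of $p$ to exceed $\pi$, and Eq. 4 multiplies that mass by $\theta^2$. The coarse entries therefore perturb the new margins by only $O(\rho\bar\theta^3)$. This is the source of the cubic rate.

### 3.3 Matrix-free training

Start with $u=v=0$ and use

$$\Delta_0=1,\qquad\bar\theta=\zeta\Delta^{1/3},\qquad r=\zeta\Delta,\qquad\eta=\zeta/(64T^2),\qquad\xi=\eta\tau/14 .$$

A phase begins by measuring estimates $m_u,m_v$ of $Mu,Mv$ within $r/2$. Each step then takes two batches.

1. Put $\pi=(eN)^{80\zeta}\sum_{\theta\in r\mathbb Z\cap[0,1]}\mathsf p((1-\theta)m_u+\theta m_v)$, so that $|\pi|\le W:=2(eN)^{80\zeta}/r$. Draw $n=\Theta(W^2\xi^{-4}\log N)$ indices from $\pi/|\pi|$. If $i$ is drawn $n_i$ times, set $\omega_i=|\pi|n_i/(n\pi_i)$.
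2. Measure all pairs among the indices drawn in this or any earlier step. Choose a PSD matrix $\widehat M$ on these indices with entrywise error at most $\xi^2/4$.
3. Let $p_\theta$ solve $p=\mathsf p^\omega(\widehat Mu^+)$. Take $\theta=\bar\theta$ if $\bar\theta^2\|p_{\bar\theta}-v\|_{\widehat M}\le r$. Otherwise take a smaller $\theta$ with $\theta^2\|p_\theta-v\|_{\widehat M}=r$.
4. Estimate $Mp_\theta$ by Eq. 2 with $n_0=\Theta(\bar\theta r^{-2}\log N)$ shots per row. Update $m_v,m_u$ by the linear rules of Eq. 4.

## 4 Guarantees and information limits

All implied constants are absolute. Appendix B contains the proofs.

**Theorem 1 (Coarse-matrix training).** *Let $C\in(0,\infty]$, $2\le T\le N$ and $1\le k\le T^{1/3}$. With at most $k$ batches and*

$$O\!\left(\frac{N^2T^2}{k^6}\log N\right)+N^{3/2}\,T^{O(1)}$$

*shots, one can output $w$ such that $\|w-w^\star\|\le\epsilon$ with probability at least $2/3$.*

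**Theorem 2 (Matrix-free training).** *Let $C\in(0,\infty]$ and $2\le T\le N$. The same guarantee is achieved with $O(T^{1/3})$ batches and $O(NT^2\log N)+N^{1/2}\,T^{O(1)}$ shots.*

These guarantees bound the decision error at every test point with $K(x,x)\le1$. The lower bound needs only one training point.

**Theorem 3 (Lower bounds).** *There are $c_0,C_0>0$ such that the following holds for $V\ge48$, $\epsilon\le1/24$, $C\ge V$ and $N\ge T\ge C_0$. Suppose that an algorithm determines $f^\star(x_1)$ within $\epsilon$ with probability $2/3$, either as a number or through a kernel expansion.*

1. *If it uses at most $k$ batches, where $1\le k\le c_0T^{1/3}$, it needs $\Omega(N^2T^2/k^6)$ shots. Even if each query returns $K_{ij}$ exactly, it needs $\Omega(N^2)$ queries.*
2. *With any number of batches, it needs $\Omega(NT^2)$ shots.*

*The hard instances are pure states on $\log_2N+O(1)$ qubits, separable with margin at least $V^{-1/2}$. For $C<V$, the theorem holds with $N$ replaced by $\lfloor N/\lceil V/C\rceil\rfloor$.*

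**Corollary 4 (The trade-off).** *After enlarging $C_0$, let $V\ge48$, $\epsilon\le1/24$, $C\ge V$, $T\ge C_0$ and $N\ge T^{C_0}$. Then, within a factor $O(\log N)$,*

$$Q_k\asymp\begin{cases}N^2T^2/k^6,&1\le k\le c_0T^{1/3},\\[2pt] NT^2,&k\ge C_0T^{1/3}.\end{cases}$$

**The threshold.** As $k$ grows from $1$ to $c_0T^{1/3}$, the cost falls from about $N^2T^2$ to about $N^2$. A further constant factor in $k$ brings it down to about $NT^2$. Outside that window, no number of batches gives an intermediate exponent of $N$. With a bounded number of batches, estimating the whole matrix and solving the estimated SVM is optimal up to a logarithm.

**Regularization.** For every fixed $C$, the loss $\lceil V/C\rceil$ in Theorem 3 is independent of $N$, so the same threshold separates quadratic from nearly linear cost. At fixed $\lambda$ the loss grows with $N$ and the lower bound is void. This agrees with the one-batch guarantee for RSCA.

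Table 1: Shots at fixed $C$ and $V$, hiding logarithms and constants, for large $N$.

| Method | Batches | Shots | Note |
|---|---|---|---|
| Estimated dual (Gentinetta et al., 2024) | 1 | $N^{4.67}\epsilon^{-2}$ | squared slack, different assumptions |
| Shared-shot RSCA (Anonymous, 2026) | 1 | $N^5\epsilon^{-4}$ | their bound at $\lambda=1/(CN)$ |
| Coarse-matrix training | $k\lesssim\epsilon^{-2/3}$ | $N^2\epsilon^{-4}k^{-6}$ | optimal |
| Matrix-free training | $\epsilon^{-2/3}$ | $N\epsilon^{-4}$ | optimal in both costs |

## 5 Limitations

The results are worst-case and asymptotic. Corollary 4 requires $N$ to exceed a large power of $T$, and we have neither optimized the constants nor tested the algorithms. A factor $\log N$ in shots and a constant-factor window in $k$ remain. For $C<V$ we locate the threshold but not the exact dependence on $V/C$. The lower bounds concern pairwise kernel access. They do not cover coherent queries, joint measurements of many states, or algorithms that inspect the feature circuit.

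## 6 Conclusion

Whether a hard-margin quantum SVM needs its Gram matrix depends on how often the optimizer may return to the device. With fewer than order $(V/\epsilon)^{2/3}$ batches, a constant fraction of all pairs must be measured, and extra batches serve to lower the precision required of each. With more, about as many shots suffice as are needed to measure each example's margin once at the final precision.

## A Expanded related-work comparison

**Passes and matrix–vector products.** Clarkson et al. (2012) train margin classifiers from unbiased inner-product estimates at a cost nearly linear in $N$, with order $\gamma^{-2}\log N$ sequential iterations. Carmon et al. (2021) minimize a maximum of $N$ losses to accuracy $\delta$ in $\widetilde O(\delta^{-2/3})$ passes, and prove a matching bound using a permuted chain. For deterministic linear separation, $\widetilde\Theta(\gamma^{-2/3})$ exact matrix–vector products are necessary and sufficient (Kornowski & Shamir, 2024; Karmarkar et al., 2026a; see also 2026b). Loginov et al. (2026) obtain a $k^{-3}$ rate for quadratics on the $\ell_1$ ball from exact gradients. The exponent of our threshold is thus known in other oracle models. Those lower bounds do not cover batches of quadratic size, and those rates do not improve with an entrywise approximation of the matrix. To our knowledge, the $\rho/k^3$ rate and the shot–batch trade-off are new.

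**Borrowed techniques.** Equation 4 is an accelerated proximal step in the manner of Monteiro & Svaiter (2013), applied to the entropic smoothing of Nesterov (2005). Section 3.3 adapts the softmax sampling of Carmon et al. (2021). Karmarkar et al. (2026a) also count movement in divergence as progress. Using samples of size $N^{\Omega(1)}$ to save rounds goes back to Clarkson (1995) and Assadi et al. (2019). Lemma 6 is a standard Nyström argument (cf. Rudi et al., 2015). Lemma 9 is a form of pointer chasing (Nisan & Wigderson, 1993), proved by the switching method for random matchings.

## B Proofs

### B.1 The gap and the step

**Lemma 5.** *Let $p^\star=a^\star/V$ and $p,v\in\mathcal P$. In (iii)–(v), let $\tau>0$.*

*(i) $\frac12\|u-p^\star\|^2\le\Gamma_0(u,v)$ and $|\Gamma_\tau-\Gamma_0|\le\tau\log(eN)$.*

*(ii) $|B(p,m)-B(p,m')|\le2\|m-m'\|_\infty$.*

*(iii) If $m,m'$ differ by at most $s$ on the support of $\omega$, then $\mathsf p^\omega(m')\le e^{2s/\tau}\mathsf p^\omega(m)$ and $|\mathsf p^\omega(m')-\mathsf p^\omega(m)|\le e^{2s/\tau}-1$.*

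*(iv) For $A\succeq0$, the equation $p=\mathsf p^\omega(m+Ap)$ has a solution that is continuous in $(m,A)$.*

*(v) $B(p,m)\ge\kappa\,|(p-e^{1+\kappa/\tau}\mathsf p(m))_+|$ for every $\kappa>0$.*

*Proof.* Put $G(u)=\frac12\|u\|^2+h(Mu)$ and $D(v)=R(v)-\frac12\|v\|^2$, so that $\Gamma=G(u)-D(v)$.

(i) At $\tau=0$, inserting $p^\star$ in $h$ gives $G(u)\ge D(p^\star)+\frac12\|u-p^\star\|^2$, while $D(v)\le D(p^\star)$. The second claim holds because $\sum_ip_i\log(e/p_i)\in[0,\log(eN)]$ on $\mathcal P$.

(ii) Both $h(m)$ and $p\cdot m$ are 1-Lipschitz in $\|\cdot\|_\infty$.

(iii) The value $t$ in Eq. 3 moves by at most $s$, which gives the first claim. Applying it in both directions and summing gives the second.

(iv) On the support of $\omega$, let $R^\omega(p)=\sum_ip_i(b+\tau\log(e\omega_i/p_i))$. By the KKT conditions, $\mathsf p^\omega(m)$ maximizes $R^\omega(p)-p\cdot m$ over $\{p\in\mathcal S:p\le c\omega\}$. The function $R^\omega(p)-p\cdot m-\frac12p^\top Ap$ is strictly concave on this compact set, so its maximizer is unique and continuous in $(m,A)$. It remains a maximizer when the quadratic term is linearized there, which is the stated equation.

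(v) First-order optimality of $q=\mathsf p(m)$ gives $B(p,m)\ge\tau\sum_i[p_i\log(p_i/q_i)-p_i+q_i]$. Each summand is nonnegative, and is at least $p_i\kappa/\tau$ when $p_i\ge e^{1+\kappa/\tau}q_i$. □

**Proof of Eq. 5.** The function $L(z,q)=\frac12\|z\|^2+R(q)-q^\top Mz$ equals both $G(z)-B(q,Mz)$ and $D(q)+\frac12\|z-q\|^2$. Convexity in $z$ and concavity in $q$ give

$$G(u^+)-B(p,Mu^+)\le(1-\theta)[G(u)-B(p,Mu)]+\theta L(v^+,p),$$

$$D(v^+)=L(v^+,v^+)\ge(1-\theta)\big[D(v)+\tfrac12\|v^+-v\|^2\big]+\theta L(v^+,p).$$

Subtract the second inequality from the first. □

**Phases.** Call a step *good* if

$$\Gamma^+\le(1-\bar\theta)\Gamma+\bar\theta\Delta/8. \tag{7}$$

A phase that starts with $\Gamma_0\le\Delta$ has $\Gamma_\tau\le9\Delta/8$, and good steps preserve this bound. After $\lceil2/\bar\theta\rceil$ good steps, $\Gamma_\tau\le(1/8+e^{-2})\Delta$, so $\Gamma_0\le\Delta/2$. After the last phase $\Gamma_0\le1/(2T)$, and Lemma 5(i) gives $\|Vu-a^\star\|\le\epsilon$. It therefore suffices to check the initial gap and to prove Eq. 7 assuming $\Gamma\le2\Delta$.

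Both algorithms make $O(T^{1/3})$ steps. We give each sampling or measurement stage a failure probability $\delta$ equal to a small constant times $1/T$, and argue on the event that none fails. An algorithm halts if a failure leaves a step undefined.

### B.2 Coarse-matrix training

**Lemma 6.** *Suppose that the first batch is accurate, $\pi\ge0$, $0<|\pi|\le W$ and $\eta\le1\le W$. One batch of $N\log N\,(W/(\eta\delta))^{O(1)}$ shots yields a model satisfying Eq. 6 with probability $1-\delta$.*

*Proof.* Put $\tilde\phi_i=y_i\phi_i$, $\mu=\pi/|\pi|$ and $\nu=(\eta/(4W))^2$. Let $\Sigma=\sum_j\mu_j\tilde\phi_j\tilde\phi_j^\top$, and let $\widehat\Sigma$ be its empirical version on a list $I$ of $n=\lceil2/(\delta\nu^2)\rceil$ draws from $\mu$. Since $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le1/n$, we have $\Sigma\preceq\widehat\Sigma+\nu$ with probability $1-\delta/2$. Define

$$A^0_{ij}=\tilde\phi_i^\top\widehat\Sigma(\widehat\Sigma+\nu)^{-1}\tilde\phi_j=\frac{M_{iI}}{\sqrt n}\Big(\frac{M_{II}}n+\nu\Big)^{-1}\frac{M_{Ij}}{\sqrt n}.$$

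Then for every $i$,

$$\sum_j\mu_j(M_{ij}-A^0_{ij})^2=\nu^2\tilde\phi_i^\top(\widehat\Sigma+\nu)^{-1}\Sigma(\widehat\Sigma+\nu)^{-1}\tilde\phi_i\le\nu .$$

Measure every entry of the landmark columns within $s=\nu^3/4$, and let $A$ be the resulting estimate of $A^0$. The outer factors have norm at most one and move by at most $s$. The inverse has norm at most $1/\nu$ and moves by at most $2s/\nu^2$. Hence $|A_{ij}-A^0_{ij}|\le4s/\nu^2=\nu$.

It follows that $\sum_j\pi_j|M_{ij}-A_{ij}|\le2W\sqrt\nu=\eta/2$ for all $i$. Choose any model that satisfies these same inequalities; $M$ itself is one. The triangle inequality gives Eq. 6. □

**Proof of Theorem 1.** At the start $B(v,\widehat Mv)=0$ for $\tau=0$, so $\Gamma_0\le2\rho$ by Lemma 5(ii).

*The step exists.* Since $u\le\pi$, Eq. 6 gives $\|Eu\|_\infty\le\eta$. Thus $2\widehat Mu-m$ is within $4\eta$ of $m$, and $B(p_0,m)\le8\eta<8\bar\theta\Delta$. Lemma 5(iv) and the intermediate value theorem provide $\theta$. Write $p=p_\theta$.

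*The margin error is small.* Lemma 5(v) with $\kappa=\zeta\Delta$ gives

$$|(q-\pi)_+|\le B(q,m)/(\zeta\Delta)\qquad(q\in\mathcal P). \tag{8}$$

Let $d=Eu^+$. Since $u,v\le\pi$, we have $0\le u^+\le\pi+\theta^2(p-\pi)_+$. Equations 6 and 8 and the bound $B(p,m)\le8\bar\theta\Delta$ give

$$\|d\|_\infty\le\eta+8\rho\bar\theta^3/\zeta=\eta+8\zeta^2\Delta\le\zeta\Delta/8 .$$

Because $E$ is symmetric and $|u^+|\le1$, Eq. 6 also gives $\sum_i\pi_i|d_i|\le\eta$. Splitting $q$ into $\min\{q,\pi\}$ and $(q-\pi)_+$, we obtain

$$|q\cdot d|\le\eta+\tfrac18B(q,m)\qquad(q\in\mathcal P). \tag{9}$$

*The step is good.* Let $\Psi(q)=R(q)-q\cdot\widehat Mu^++\frac12B(q,m)$, with $u^+$ held fixed. Up to an additive constant, $2\Psi(q)=R(q)-q\cdot(2\widehat Mu^+-m)$. So $p$ maximizes $\Psi$ over $\mathcal P$. Using Eq. 9 first for $q$ and then for $p$,

$$R(q)-q\cdot Mu^+\le\Psi(q)+\eta\le\Psi(p)+\eta\le R(p)-p\cdot Mu^++\tfrac58B(p,m)+2\eta .$$

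Hence $B(p,Mu^+)\le\frac58B(p,m)+2\eta$. Also $B(p,Mu)\ge B(p,m)-2\eta$ and $\theta\le1/8$. Equation 5 now yields

$$\Gamma^+\le(1-\theta)\Gamma-\tfrac14B(p,m)+4\eta .$$

Either $\theta=\bar\theta$, or $\frac14B(p,m)=2\bar\theta\Delta\ge\bar\theta\Gamma$. Both cases give Eq. 7.

*Cost.* The phase lengths grow geometrically, so there are at most $C_1(\rho T)^{1/3}$ batches for a constant $C_1\ge1$. If $\rho=1/(4T)$, no phase is needed and there is only one batch. Thus $\rho=\max\{1/4,(k/C_1)^3\}/T$ uses at most $k$ batches.

The first batch costs $O(N^2\rho^{-2}\log N)=O(N^2T^2k^{-6}\log N)$. By Lemma 6, the rest cost $N\log N\,(N^\zeta T/\zeta)^{O(1)}$, with an exponent independent of $\zeta$. For small enough $\zeta$ this is $N^{3/2}T^{O(1)}$. □

### B.3 Matrix-free training

**Proof of Theorem 2.** At the start $\Gamma_0=h(0)\le b\le1$.

*The margin estimates stay within $r$.* Fix a phase and a row. Let $\theta_l$ be the length of step $l$, let $X_l$ be the error of its estimate of $Mp$, and put $\Pi_j=\prod_{l\le j}(1-\theta_l)$. The phase has at most $3/\bar\theta$ steps, so $\Pi_j\in[e^{-6},1]$. After step $j$, the error of $m_v$ is

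$$\Pi_j\Big(X_0+\sum_{l\le j}\theta_lX_l/\Pi_l\Big),\qquad|X_0|\le r/2 .$$

Each $\theta_l$ is chosen before the shots that determine $X_l$. The sum is therefore a martingale with $O(n_0/\bar\theta)$ single-shot increments, each of size $O(\bar\theta/n_0)$. By Azuma's inequality and the choice of $n_0$, it stays within $r/2$ for all rows and steps with the required probability. The error of $m_u$ is a convex combination of its initial error and errors of $m_v$, so it is also at most $r$.

*The sample represents all nearby responses.* Let $\mathcal T$ be the set of $z\in\mathcal S$ with $\|z-z_\theta\|\le2r$ for some $\theta\in[0,1]$. For such $z$, the vector $Mz$ is within $5r$ of one of the vectors $(1-\theta)m_u+\theta m_v$ used to define $\pi$. Lemma 5(iii) gives $\mathsf p(Mz)\le\pi$.

For fixed $0\le q\le\pi$, the coordinatewise product $\omega q$ is an average of $n$ independent vectors with mean $q$ and $\ell_1$ norm at most $W$. So $\mathbb E\|\omega q-q\|\le W/\sqrt n$. By the bounded-differences inequality,

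$$\|\omega q-q\|\le\xi\quad\text{and}\quad\big||\omega q|-|q|\big|\le\xi \tag{10}$$

except with probability $3\exp(-\Omega(n\xi^2/W^2))$.

Maurey's sampling argument places every point of $\mathcal S$ within $\xi/2$, in $\|\cdot\|$, of an average of $\lceil4/\xi^2\rceil$ vertices of $\mathcal S$. Hence $\mathcal T$ contains a $\xi$-net of size $\exp(O(\xi^{-2}\log N))$, fixed before the sample is drawn. By the choice of $n$, Eq. 10 holds with $q=\mathsf p(Mz)$ for every net point $z$.

For a net point, $\mathsf p^\omega(Mz)$ and $\omega q$ are both given by Eq. 3, with possibly different values $t'$ and $t$. They are therefore ordered coordinatewise. If $t'>t$, the first has mass one and the second has mass at most $1+\xi$. If $t'<t$, then $|q|=1$, so the second has mass at least $1-\xi$ and the first at most one. In all cases,

$$|\mathsf p^\omega(Mz)-\omega q|\le\xi. \tag{11}$$

*The direction is close to the true response.* Write $p=p_\theta$ and $\bar p=\mathsf p(Mu^+)$. The vectors $u,v,p$ are supported on the measured block, so $\|p-v\|$ and $\|p-v\|_{\widehat M}$ differ by at most $\xi$. Hence $u^+\in\mathcal T$.

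Take a net point $z$ within $\xi$ of $u^+$. On the block, $\widehat Mu^+$ is within $2\xi$ of $Mz$. Lemma 5(iii) gives $|p-\mathsf p^\omega(Mz)|\le8\xi/\tau$ and $|\bar p-\mathsf p(Mz)|\le4\xi/\tau$. Together with Eqs. 10 and 11,

$$\|p-\bar p\|\le14\xi/\tau=\eta .$$

*The step is good.* For the analysis, run Eq. 4 from zero with the same lengths but with the directions $\bar p\in\mathcal P$. Call the iterates $\bar u,\bar v$. By convexity, $\|u-\bar u\|\le\eta$ and $\|v-\bar v\|\le\eta$ throughout all phases. We track $\Gamma(\bar u,\bar v)$.

Lemma 5(ii) gives $B(\bar p,M\bar u^+)\le2\eta\le\bar\theta\Delta/8$. By Eq. 5,

$$\Gamma^+\le(1-\theta)\Gamma-\tfrac14\|\bar v^+-\bar v\|^2+\bar\theta\Delta/8 .$$

If $\theta=\bar\theta$, this gives Eq. 7. Otherwise $\|\bar p-\bar v\|\ge r/\theta^2-3\eta\ge r/(2\theta^2)$, so

$$\tfrac14\|\bar v^+-\bar v\|^2\ge\frac{r^2}{16\bar\theta^2}=\frac{\bar\theta\Delta}{16\zeta}\ge\bar\theta\Gamma ,$$

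and Eq. 7 holds again. The final error is at most $\epsilon+V\eta\le2\epsilon$, so we run the algorithm with $\epsilon/2$.

*Cost.* A phase uses $O(\Delta^{-1/3})$ batches and $O(N\Delta^{-2}\log N)$ shots for margins. These sum to $O(T^{1/3})$ and $O(NT^2\log N)$. The blocks cost $(N^\zeta T\log N/\zeta)^{O(1)}$ shots, which is $N^{1/2}T^{O(1)}$ for small enough $\zeta$. □

### B.4 Hard instances

The notation from here on is independent of Sections 3 and B.1–B.3. We first show that it suffices to construct short real vectors.

**Lemma 7 (Realization by pure states).** *Let $g_v$ be real vectors with $\|g_v\|^2\le1/2$ and Gram matrix $G$. For $y,s\in\{\pm1\}$, give label $y$ to the state*

$$|\psi_{v,y,s}\rangle=2^{-1/2}|0\rangle+y|g_v\rangle+s\big(\tfrac12-\|g_v\|^2\big)^{1/2}|v\rangle,$$

*where $|0\rangle$ and the $|v\rangle$ are new orthonormal directions. Suppose that $w=\sum_va_vg_v$ with $0\le a_v\le C$, and that $\langle w,g_v\rangle\ge1$ for all $v$, with equality when $a_v>0$. Then placing weight $a_v/4$ on each state of $v$ solves the dual in Eq. 1, and each state of $v$ has margin $\langle w,g_v\rangle$.*

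*Proof.* The fidelity between $(u,y,s)$ and $(v,y',s')$ is

$$\big(\tfrac12+yy'G_{uv}+ss'\,\mathbf 1\{u=v\}(\tfrac12-G_{vv})\big)^2. \tag{12}$$

Multiplying by $yy'$ and averaging over $y',s'$ gives $G_{uv}$. So the margins are as stated, and the KKT conditions hold. □

**The graph.** Put $\ell=1000k$, $m=100\ell$ and $H=n\ell$, where $n$ is the largest even integer with $H\le N/16$. Take $n$ *sources*, $H-n$ *inner vertices* and $n$ *sinks*. A fixed half of the sinks are *open*, and the others are *closed*.

Sources and inner vertices are *tails*. Inner vertices and sinks are *heads*. A uniformly random bijection $\sigma$ from tails to heads defines hidden edges $u\to\sigma(u)$. They form $n$ source-to-sink paths and possibly some cycles.

Fix a source $s$ and prepend a public path $v_0\to\dots\to v_m=s$. It continues along hidden edges to a sink $v_L$. Call $\sigma$ *short* if $L\le2m$. By symmetry among sources, $\mathbb E[L-m]\le\ell$, so $\sigma$ is short with probability at least $0.99$.

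**The vectors.** Set

$$\gamma^2=3/V,\qquad\rho=6^8m^3/T,\qquad\kappa=\frac{\rho V}{27m^2}=48\epsilon\sqrt{\rho/m}.$$

For small $c_0$ we have $\gamma^2,\rho\le1/16$ and $\kappa\le1/2$. The assumption $N\ge T$ then ensures $n\ge100$ and $H\ge\max\{N/32,\,4m,\,4\cdot10^6\}$.

Take orthonormal vectors $e_*$ and $e_v$, one for each vertex, except that $e_v=0$ for closed sinks. Let $v^-$ be the predecessor of $v$, with $e_{v^-}=0$ if there is none. Define

$$g_v=\gamma\big(1-\kappa\mathbf 1\{v=v_0\}\big)e_*+\sqrt\rho\,(e_v-e_{v^-}),$$

$$g_{\rm anchor}=\gamma e_*,\qquad g_{\rm probe}=2\gamma e_*-\frac1{2\sqrt m}\sum_{j<m}e_{v_j}.$$

All squared norms are at most $1/2$. There are at most $4H$ vectors, so Lemma 7 gives at most $N$ states in dimension $O(N)$. Let $x_1$ be a probe state with label $+1$, and pad the data set with copies of it.

**Lemma 8.** *If $\sigma$ is short, the instance has a hard-margin solution of total weight at most $V$. Moreover, $f^\star(x_1)=2-24\epsilon$ if $v_L$ is open, and $f^\star(x_1)\ge2-21\epsilon$ if $v_L$ is closed.*

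*Proof.* Let $w=(1+t)\gamma^{-1}e_*+\rho^{-1/2}\sum_{j=0}^Lf_je_{v_j}$, where

$$\text{open: }\ t=0,\ \ f_j=\kappa;\qquad\text{closed: }\ t=\frac\kappa{L+1-\kappa},\ \ f_j=(L-j)t .$$

The margin of $v_0$ is $(1-\kappa)(1+t)+f_0=1$. The margin of $v_j$, for $j\ge1$, is $1+t+f_j-f_{j-1}=1$. The anchor and all other vertices have margin $1+t\ge1$.

The probe has margin $2(1+t)-\sum_{j<m}f_j/(2\sqrt{m\rho})$. In the open case this equals $2-24\epsilon\ge1$. In the closed case $f_j\le\kappa(1-j/(2m))$, so $\sum_{j<m}f_j\le\frac78\kappa m$ and the margin is at least $2-21\epsilon$.

It remains to supply the weights. The choice $a_{v_j}=\rho^{-1}\sum_{i=j}^Lf_i$ reproduces every coordinate of $w$ except the one along $e_*$. Its total is at most $(L+1)^2\kappa/\rho\le9m^2\kappa/\rho=\gamma^{-2}$. The last coordinate requires

$$\textstyle\sum_va_v-\kappa a_{v_0}=(1+t)\gamma^{-2}.$$

We meet this by adding nonnegative weight to the anchor in the open case, and equally to $v_0,\dots,v_L$ in the closed case. Either addition changes only the $e_*$ coordinate and uses only vectors of margin one. The total weight is at most $(1+t)\gamma^{-2}/(1-\kappa)\le V\le C$, so Lemma 7 applies. □

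For a hard-margin solution, $\|w^\star\|^2$ equals the total weight. The margin of the data is therefore at least $V^{-1/2}$.

### B.5 Following a hidden path

An *edge query* asks whether $\sigma(u)=v$. Put $\beta=10^{-3}$.

**Lemma 9.** *Suppose that an algorithm makes at most $\beta^2H^2$ edge queries, and that either (a) it uses at most $k$ batches, or (b) at most $\beta H$ of its queries have tail $s$. Then it misidentifies the type of $v_L$ with probability at least $1/5$.*

*Proof.* We may assume that the algorithm is deterministic. Call a tail or head *heavy* once it occurs in that role in more than $\beta H$ of the algorithm's own queries, including those of the current batch. At most $\beta H$ tails and $\beta H$ heads become heavy. When one does, add its entire row or column of queries to the same batch. There are then at most $3\beta^2H^2$ queries in all.

An edge is *found* if it has been queried. A tail or head is *free* if its edge has not been found. After each batch, a free tail has been queried with at most $\beta H$ free heads, and conversely.

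*No unknown edge is likely.* Condition on the transcript after a batch, and possibly on further exposed edges, with at most $H/2$ edges known. Then for every remaining tail $u$ and head $v$,

$$\mathbb P(\sigma(u)=v)\le4/H. \tag{13}$$

Indeed, $\sigma$ is uniform over the consistent bijections. Given one with $\sigma(u)=v$, exchange the heads of $u$ and another remaining tail $u'$. The result is consistent for at least $H/2-1-2\beta H\ge H/4$ choices of $u'$. It also determines $u'$ and the original bijection. This proves Eq. 13.

Sum Eq. 13 over all queries through the first batch after which more than $\beta H$ edges are found, or through the end. By Markov's inequality, more than $\beta H$ edges are found with probability at most $12\beta$.

*The sink is rarely reached.* The *frontier* is the last vertex reached from $s$ along found edges. We bound the probability that it ends at a sink while $\sigma$ is short and at most $\beta H$ edges are found.

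In case (b), row $s$ receives at most $2\beta H$ queries. By Eq. 13 the probability is at most $8\beta$.

In case (a), fix a batch and the preceding transcript, with at most $\beta H$ found edges and a frontier $u_1$ that is not a sink. For $j=1,2,\dots$, expose $h_j=\sigma(u_j)$, and let $u_{j+1}$ be the last vertex reached from $h_j$ along previously found edges. Distinct values of $h_j$ give distinct values of $u_{j+1}$. Call exposure $j$ *lucky* if one of the following holds:

- $h_j$ is a heavy head;
- $u_{j+1}$ is a heavy tail;
- $u_j$ is not heavy and $(u_j,h_j)$ is one of the algorithm's own queries.

Each alternative allows at most $\beta H$ values of $h_j$. So an exposure is lucky with conditional probability at most $12\beta$.

If exposures $j$ and $j+1$ are both unlucky, the batch does not find the edge $(u_{j+1},h_{j+1})$. Stop exposing at that point, at a sink, or after $m$ exposures. Equation 13 applies throughout because $\beta H+m\le H/2$. Grouping exposures in pairs bounds their expected number by $2/(1-24\beta)\le3$. Each reaches a sink with conditional probability at most $4n/H=4/\ell$. The batch therefore completes a short path with probability at most $12/\ell$. Over $k$ batches this sums to $0.012$.

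Call the run *unfinished* if at most $\beta H$ edges are found and the final frontier $u$ is not a sink. In both cases this has probability at least $1-0.01-0.012-0.012=0.966$.

*An unfinished run leaves the answer uncertain.* Draw an independent uniform tail $u'$. Call $(\sigma,u')$ *switchable* if all of the following hold:

- the run is unfinished;
- $u'$ is free, and neither $(u,\sigma(u'))$ nor $(u',\sigma(u))$ was queried;
- $u'$ lies on a path whose sink has the type opposite to that of $v_L$.

For an unfinished run, the second condition excludes at most $3\beta H$ tails. For the third, an inner vertex lies on a cycle with probability $1/(n+1)$, because the walk from it is equally likely to end at itself or at any sink. Also $u'$ lies on the path from $s$ with probability at most $1/n$. If it lies on another path, symmetry among sinks makes the types differ with probability at least $1/2$. So the third condition has probability at least $\frac12(1-2/n)\ge0.49$, and the pair is switchable with probability at least $0.45$.

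Exchanging $\sigma(u)$ and $\sigma(u')$ is an involution on switchable pairs. It preserves the transcript and reverses the correct answer. The algorithm therefore errs on half of these pairs. □

### B.6 From shots to edge queries

**Proof of Theorem 3.** The kernel row of $x_1$ does not depend on $\sigma$, so a kernel expansion can be evaluated at $x_1$ without shots. Run a constant number of copies of the algorithm in parallel and take the median. This lowers the failure probability to $0.05$ with no extra batches. Let $Q$ be the resulting shot budget. By Lemma 8, the output identifies the type of $v_L$ with error probability at most $0.06$ over a random $\sigma$.

By Eq. 12, entries among the states of one vertex $v$ depend on $\sigma$ only through whether $\sigma(v)=v$. For distinct vertices $u,v$ of the hidden graph, the 16 entries are

$$\big(\tfrac12\pm(\gamma^2-j\rho)\big)^2,$$

where $j\in\{0,1,2\}$ counts the edges between them. All other entries are public. One exact kernel value thus costs at most two edge queries, and Lemma 9(a) gives the $\Omega(N^2)$ bound for exact queries.

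For shots, note that these 16 entries lie in $[9/64,25/64]$ and vary with $j$ by at most $3\rho$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, one shot has divergence at most $75\rho^2$ between two values of $j$. Put

$$\delta=\beta^2/400,\qquad n_0=\lfloor(\delta/(50\rho))^2\rfloor .$$

Let $P_j$ be the joint law of the first $n_0$ outcomes of each of the 16 entries. By Pinsker's inequality, $P_1$ and $P_2$ are within $\delta/2$ of $P_0$ in total variation. The three laws therefore share mass at least $1-\delta$, and we can write

$$P_j=(1-\delta)P+\delta P'_j$$

with a law $P$ that does not depend on $j$.

We now simulate the shots with edge queries. Mark each vertex pair independently with probability $\delta$. In the first batch, query all marked pairs in both admissible directions, together with all pairs $(v,v)$. Draw the first $n_0$ outcomes from $P_j'$ for a marked pair and from $P$ for an unmarked pair. When a batch takes the total number of shots on a pair above $n_0$, query that pair in the same batch, and draw its later outcomes from their true law. This simulation is exact and uses no extra batches.

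By Markov's inequality, with probability at least $0.98$ the marks produce at most $\beta^2H^2/4$ queries, of which at most $\beta H/4$ have tail $s$. Abort otherwise. The pairs $(v,v)$ add at most $H\le\beta^2H^2/4$ queries. The remaining queries number at most

$$\frac{2Q}{n_0+1}\le\frac{5000\,Q\rho^2}{\delta^2}.$$

The simulator errs with probability at most $0.08<1/5$.

If $Q$ is at most a small constant times $H^2/\rho^2$, this contradicts Lemma 9(a). Hence $Q=\Omega(H^2/\rho^2)=\Omega(N^2T^2/k^6)$, which proves part 1.

For part 2, use the instance built with $k=1$. If $Q$ is at most a small constant times $H/\rho^2$, the simulator contradicts Lemma 9(b), however many batches it uses. Hence $Q=\Omega(NT^2)$.

Finally, if $C<V$, repeat every state $\lceil V/C\rceil$ times and divide its weight equally among the copies. The KKT conditions still hold. Copies of a kernel entry draw from one stream of outcomes, so the simulation is unchanged. □
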